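\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\qn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\begin{center}
{\bf\LARGE The Missing Face of Adversarial Risk:\\[4pt] The $\sqrt d$ Price of Generative Classification}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Without an adversary, optimal classification can be done one class at a time: give each class a likelihood and pick the largest. We determine what this costs in the presence of an adversary. Suppose that the optimal adversarial risk in $\real^d$ is at most $\delta$, where $e^{-cd}\le\delta\le1/d$. For Euclidean perturbations, the best generative classifier loses a factor $\Theta(\sqrt{d/\log(1/\delta)})$ in the perturbation budget. For \emph{every} way of turning a class distribution into a score function, there are two classes in $[0,1]^d$ that can be separated with risk $\delta$ under perturbations of size $\sqrt d/150$, while perturbations of size $O(\sqrt{\log(1/\delta)})$ drive the comparison of scores to chance level. An ideal diffusion classifier matches this bound. We also show that a loss of order $\sqrt d$, up to logarithms, is unavoidable in every norm. The proofs build cycles of classes in which each class has to outscore the previous one, and amplify the resulting error using transport inequalities, a fixed point theorem and threshold dynamics.
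\end{abstract}

\section{Introduction}

A classifier that is accurate on clean data may fail once an adversary can move each input slightly. \emph{Adversarial risk} measures this failure, and for two classes its optimal value is well understood. It is given by an optimal transport cost \cite{BCM,PJ20}. Using the theory of Huber and Strassen \cite{HS}, Pydi and Jog \cite{PJ22} showed that in $\real^d$ it is also the Bayes error of a pair of worst-case distributions $p_0^*,p_1^*$. They suggest these distributions as a route to robust algorithms, and leave open how the theory extends beyond two classes.

One face of the classical theory is missing from this picture. The Bayes classifier compares likelihoods, each computed from a single class, whereas $p_0^*$ depends on $p_1$ as well as on $p_0$. \emph{Is there a robust substitute for the likelihood, computed from one class alone, that yields nearly optimal adversarial risk?} Such a substitute would serve any number of classes at once. The hope that it exists lies behind the use of generative classifiers as a defense \cite{Sch,LBS}, most recently with diffusion models \cite{Chen1,Chen2}. The empirical evidence is mixed \cite{Fet,Zim}.

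Two extreme cases support this hope. If there is no adversary, the likelihood is optimal. If the optimal adversarial risk is zero, the negative distance to the support of a class is optimal. We show that the hope fails as soon as an adversary and a very small overlap between the classes are both present, and we measure the failure. Our contributions are the following.

\begin{itemize}
\item \textbf{A lower bound for all generative classifiers:} For every rule that assigns scores to class distributions, there are two classes with optimal risk at most $\delta$ at Euclidean budget $r$, on which the rule has risk close to $1/2$ at budget $O(r\sqrt{\log(1/\delta)/d})$. The rule may know its class distribution exactly, and no regularity or efficiency is assumed of it (Theorem~\ref{thm:euclid}).

\item \textbf{No norm avoids the loss:} For every norm on $\real^d$, including $\ell_\infty$, the same lower bound holds up to a factor $\log^{5/2}d$, with risk $1/100$ in place of $1/2$ (Theorem~\ref{thm:norm}).

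\item \textbf{Diffusion classifiers are optimal among generative classifiers:} The noise-averaged log-likelihood matches the Euclidean lower bound up to a constant factor, and matches the $\ell_p$ lower bound for $2\le p\le\infty$ up to logarithms (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}).
\end{itemize}

Section~\ref{sec:prelim} collects the tools we cite, and Section~\ref{sec:defs} gives definitions and related work. Sections~\ref{sec:euclid}, \ref{sec:norm} and \ref{sec:upper} contain the three results. Section~\ref{sec:disc} discusses their scope. The longer proofs are in the appendices.

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the adversary's norm and $\|\cdot\|_*$ for its dual. The set $A^{\oplus\eps}$ consists of all $x$ with $\|x-x'\|\le\eps$ for some $x'\in A$. The vector $G$ is standard Gaussian. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $L=\log(1/\delta)$ throughout. The positive constants $c,C$ may change from line to line.

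\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy and Optimal Transport}

We write $H$, $I$ and $D_{KL}$ for entropy, mutual information and relative entropy. We use Pinsker's inequality $D_{TV}\le\sqrt{D_{KL}/2}$, the superadditivity of $D_{KL}$ relative to a product measure, the bound $\sum_iI(X;Y_i)\le H(X)$ for independent $Y_i$, and
\begin{align}\label{eq:fano}
P(E)\le\frac{D_{KL}(P\|Q)+\log2}{\log(1/Q(E))}.
\end{align}

\begin{proposition}[Talagrand \cite{Tal}]\label{prop:tal}
In any dimension, a random vector $X$ can be coupled with $G$ so that $\E|X-G|^2\le2D_{KL}(X\|G)$.
\end{proposition}

\subsection{Normed Spaces}

\begin{proposition}[See \cite{Pis}]\label{prop:pos}
There is a universal constant $C$ such that:
\begin{enumerate}
\item[(a)] (Figiel, Tomczak-Jaegermann, Pisier) Every norm on $\real^d$, $d\ge2$, satisfies $\E\|G\|\cdot\E\|G\|_*\le Cd\log d$ after a linear change of coordinates.
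\item[(b)] (Urysohn) Every convex body $A\subseteq\real^n$ satisfies $\mathrm{vol}(A)^{1/n}\le(C/n)\,\E\sup_{z\in A}\langle G,z\rangle$.
\item[(c)] Every norm satisfies $\prob(\|G\|>u\,\E\|G\|)\le2e^{-u^2/C}$ for $u>0$.
\end{enumerate}
\end{proposition}

\section{Generative Classifiers: Definitions and Related Work}\label{sec:defs}

For equally likely classes $p_0,p_1$ and a Borel decision region $A$ for label $1$, the adversarial risk is
\[
R_\eps(A)=\tfrac12p_0(A^{\oplus\eps})+\tfrac12p_1((A^c)^{\oplus\eps}).
\]
Its infimum over $A$ is denoted by $R^*_\eps(p_0,p_1)$.

\begin{definition}[Generative rule]
A \emph{generative rule} $\phi$ assigns to every finitely supported distribution $p$ on $\real^d$ a Borel function $\phi_p:\real^d\to[-\infty,\infty]$. We write $R_\eps(\phi;p_0,p_1)$ for the risk of the region $\{\phi_{p_1}>\phi_{p_0}\}$. The rule has the \emph{$(\eps,r,\delta,\gamma)$-guarantee} if
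\[
R^*_r(p_0,p_1)\le\delta\quad\Longrightarrow\quad R_\eps(\phi;p_0,p_1)<\gamma .
\]
\end{definition}

The map $p\mapsto\phi_p$ is arbitrary, and may depend on the norm and on $\eps,r,\delta$. Examples include likelihoods of fitted models, kernel density estimates, variational bounds, reconstruction errors and distances to nearest neighbors. Another is the density of any ``worst-case distribution'' computed from $p$ alone.

The closest negative result we know is due to Fetaya et al.\ \cite{Fet}. They exhibit a model that is close to the data in relative entropy and yet admits undetectable attacks. This does not exclude a better choice of score. On the positive side, Chen et al.\ \cite{Chen2} certify the robustness of diffusion classifiers at individual inputs, which is a different kind of statement from a comparison with $R_r^*$. Dimension-dependent limits are known for the certificates that randomized smoothing \cite{CRK} can provide \cite{Blum,Yang}, but they are specific to additive noise. Concentration of measure has been used to show that, on some distributions, all classifiers are vulnerable \cite{FFF}. In our examples a very robust classifier exists. Our use of codes is in the spirit of the lower bound of Khot and Naor \cite{KN} for embedding transport distances in $L_1$. Finally, the multi-class minimax theorem of \cite{GJK} produces a classifier that depends jointly on all classes and priors.

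Both lower bounds use the following setup. Let $n=\lfloor d/2\rfloor$ and write $x=(a,b)\in\real^n\times\real^n$. If $d$ is odd, all our distributions have last coordinate zero. Let $\qn b$ be the least norm of a vector of $\real^d$ whose second block is $b$. Given $r$, a tuple of points of $\real^n$ is \emph{spread} if its entries are pairwise more than $4r$ apart in $\qn\cdot$. A ball of radius $2r$ contains at most one entry of a spread tuple.

\begin{lemma}\label{lem:sep}
Suppose that the $b$-marginal of $P$ is carried by a finite set $S$, and that $Q$ gives mass at most $\delta$ to the points whose $b$-block is within $2r$ of $S$. Then $R_r^*(Q,P)\le\delta/2$.
\end{lemma}
\begin{proof}
Let $A$ be the set of points whose $b$-block is within $r$ of $S$. No point of $P$ can be moved out of $A$. A point can be moved into $A$ only if its $b$-block is within $2r$ of $S$.
\end{proof}

For a pair $(Q,P)$ we write $W=\{\phi_Q\ge\phi_P\}$, so that $R_\eps(\phi;Q,P)\ge\frac12P(W^{\oplus\eps})$.

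\section{The Euclidean Lower Bound via Transport Inequalities}\label{sec:euclid}

\begin{theorem}\label{thm:euclid}
Let $\|\cdot\|$ be the Euclidean norm. For every $\eta\in(0,1/10)$ there are $c,C>0$ with the following property. Let $d\ge C$ and $e^{-cd}\le\delta\le1/d$. Then for every generative rule $\phi$ there are finitely supported $p_0,p_1$ on $[0,1]^d$ such that
\[
R^*_{\sqrt d/150}(p_0,p_1)\le\delta
\qquad\text{and}\qquad
R_{C\sqrt{\log(1/\delta)}}(\phi;p_0,p_1)\ge\tfrac12-5\eta .
\]
\end{theorem}

The level $1/2$ cannot be raised, since it is the risk of a constant classifier. In this section all constants may depend on $\eta$.

\subsection{A Cycle of Classes}

Let $q=\lceil\sqrt d\rceil\ge25$ and $\Omega=\{1/q,2/q,\dots,1\}$. We write $\mu$ for the uniform distribution on any power of $\Omega$. Set $r=\sqrt n/100\ge\sqrt d/150$.

\begin{lemma}\label{lem:grid}
(a) Every ball of radius $4r$ has $\mu$-measure at most $e^{-n}$ in $\Omega^n$.

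(b) Let $s\le n$, and let $(b_1,\dots,b_M)\in(\Omega^s)^M$ have an exchangeable law bounded by $e^{\ell M}\mu$. It can be coupled with independent uniform $v_1,\dots,v_M$ so that the pairs $(b_i,v_i)$ are exchangeable and $\E|b_1-v_1|\le\sqrt\ell+1$. In particular, $\E_{\theta\sim\mu}\dist(\theta,F)\le\sqrt{\log(1/\mu(F))}+1$ for nonempty $F\subseteq\Omega^s$.
\end{lemma}

Lemma~\ref{lem:grid} is proved in Appendix~\ref{app:euclid}. Define
\[
\beta=\frac1{3d},\quad \ell=\log\frac{32}{\eta^2\beta},\quad \Lambda=\big\lceil e^{\ell+(\ell+1)/\eta}\big\rceil,\quad \kappa=\frac{\eta\beta}{4\Lambda},\quad \Gamma=\Big\lceil\frac{d\log q}{\eta^2}\Big\rceil,\quad K=\Big\lceil\frac1\delta+\frac{8\Gamma}{\eta\kappa}\Big\rceil .
\]
The numbers $\Lambda$, $1/\kappa$ and $\Gamma$ are polynomial in $d$, so $\log K=O(L)$. Let $m=\lfloor n/(4\log K)\rfloor-1$ and $N_j=K^{m+1-j}$ for $0\le j\le m$. For suitable $c,C$ we have $1\le m\le n$ and $N_0^2e^{-n}\le e^{-n/2}\le\min(\eta,\delta)$. In particular, $N_j$ independent uniform points are spread with probability at least $1-\eta$.

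Split $a$ into blocks $a_1,\dots,a_m$ of at most $k=\lceil n/m\rceil=O(L)$ coordinates each, and let $a_0$ be an empty block. Set
\[
\eps=\sqrt{2k}+\big(\sqrt{\log(2/\kappa)}+\sqrt\ell+2\big)/\eta=O(\sqrt L).
\]
We use three kinds of classes on $\Omega^n\times\Omega^n$.
\begin{itemize}
\item The \emph{vertical} class $\mathsf V(a)$ has first half $a$ and a uniform second half.
\item The \emph{horizontal} class $\mathsf H(b)$ has a uniform first half and second half $b$.
\item For $S\in(\Omega^n)^{N_j}$, the class $P_j(a_{>j},S)$ has uniform blocks $a_1,\dots,a_j$, the given blocks $a_{>j}$, and second half drawn uniformly from the entries of $S$.
\end{itemize}

The idea is as follows. Take spread tuples $S_0\supset\dots\supset S_m\ni b$. In the sequence
\[
\mathsf V(a),\quad P_0(a,S_0),\quad P_1(a_{>1},S_1),\quad\dots,\quad P_m(S_m),\quad\mathsf H(b),
\]
each class lies within distance $\sqrt k$ of a $\delta$-fraction of its predecessor and far from the rest. Each should therefore outscore its predecessor at a typical point $(a,b)$. Exchanging the two halves closes a cycle, so some comparison must fail. On its own this gives a risk of order $1/m$ only. The work lies in raising it to $1/2$.

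\subsection{Amplification to Chance Level}

Let $t(x)=\phi_{\mathsf V(a)}(x)$ for $x=(a,b)\in\Omega^{2n}$. At level $j$, a tuple $S\in(\Omega^n)^{N_j}$ \emph{leads at $x$} if it is spread and $\phi_{P_j(a_{>j},S)}(x)>t(x)$. Let $g_j(v,x)$ be the probability that $(v,v_2,\dots,v_{N_j})$ leads at $x$ when the $v_i$ are independent and uniform. We say that $v$ \emph{serves} $x$ at level $j$ if $g_j(v,x)\ge\eta$.

For each $j$ and each value of $a_{\ge j}$, choose permutations $\sigma_1,\dots,\sigma_\Lambda$ of $\Omega^n$ greedily. That is, $\sigma_\lambda$ maximizes the number of points $x=(a,b)$ with this value of $a_{\ge j}$ that are served by $\sigma_\lambda(b)$ and by no earlier $\sigma_{\lambda'}(b)$. Let $A_j\subseteq\Omega^{2n}$ be the set of all $x$ served by some $\sigma_\lambda(b)$.

\begin{lemma}\label{lem:max}
Fix $a_{\ge j}$. Let $(b,v)$ have both marginals bounded by $e^\ell\mu$, and let $a_{<j}$ be uniform and independent of $(b,v)$. Then
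\[
\prob(x\notin A_j\text{ and $v$ serves $x$ at level $j$})\le e^\ell/\Lambda\le e^{-(\ell+1)/\eta}\le\eta .
\]
\end{lemma}
\begin{proof}
If $b$ is uniform and $v=\sigma(b)$ for a permutation $\sigma$, the probability is at most $1/\Lambda$. Otherwise each of the $\Lambda$ greedy steps would have gained measure more than $1/\Lambda$. In general, the law of $(b,v)$ multiplied by $e^{-\ell}|\Omega^n|$ is a doubly substochastic matrix. It is dominated entrywise by a doubly stochastic matrix, which is a convex combination of permutation matrices.
\end{proof}

\begin{lemma}\label{lem:steps}
Suppose that $\phi$ has the $(\eps,r,\delta,\frac12-5\eta)$-guarantee. Then
\begin{enumerate}
\item[(a)] $\mu(A_0^c)\le\beta$;
\item[(b)] $\mu(A_j\setminus A_{j+1})\le\beta$ for $0\le j<m$;
\item[(c)] $\mu\{x\in A_m:\phi_{\mathsf H(b)}(x)\le t(x)\}\le\beta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:euclid}. Part (b) is the main step. We draw a class $Q$ of level $j$, select many points of $A_j\setminus A_{j+1}$ at which it leads, and transport their $b$-blocks jointly to independent uniform points. These points define a class of level $j+1$ that loses to $Q$ near almost all of its mass.

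\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
The proof of Lemma~\ref{lem:steps} uses the guarantee only for classes on $\Omega^{2n}$. If it holds for these, then
\[
\mu\{x:\phi_{\mathsf H(b)}(x)>\phi_{\mathsf V(a)}(x)\}\ge1-(m+2)\beta>\tfrac12 .
\]
The same argument with the two halves exchanged gives $\mu\{x:\phi_{\mathsf V(a)}(x)>\phi_{\mathsf H(b)}(x)\}>\frac12$. The two sets are disjoint, which is a contradiction.
\end{proof}

\begin{remark*}
Atoms play no essential role. Let $\rho$ be a smooth density supported in the unit ball. Applying the theorem to $p\mapsto\phi_{p*\rho}$ gives the same conclusion for classes with smooth densities, with each budget changed by $1$.
\end{remark*}

\begin{remark*}
The classes above and their mirror images form a finite family that does not depend on $\phi$. Regard its members as the labels of one multi-class problem. Any vector of logits, even one trained jointly on all labels, is a generative rule on this family, and so it fails when restricted to some pair of labels. The number of labels here is doubly exponential in $d$.
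\end{remark*}

\section{A Lower Bound for Every Norm via Fixed Points}\label{sec:norm}

The previous argument relies on concentration of measure, which is too weak in norms such as $\ell_\infty$. We replace it with a fixed point argument that places the mass of each class where its score fails.

\begin{theorem}\label{thm:norm}
There are universal $c,C>0$ with the following property. Let $d\ge C$ and $\log d\le L\le d/\log^5d$. For every norm on $\real^d$ and every $\eps>0$, no generative rule has the $(\eps,r,\delta,1/100)$-guarantee with
\[
r\le\frac{c\,\eps}{\log^{5/2}d}\sqrt{\frac d{\log(1/\delta)}} .
\]
\end{theorem}

\subsection{A Cycle of Random Nodes}

An invertible linear map, and in particular a dilation, turns one generative rule into another. We may thus use the coordinates of Proposition~\ref{prop:pos}(a), assume $\E\|G\|=1$, and treat a single value of $\eps$. The unit ball of $\qn\cdot$ is a coordinate projection of the unit ball of $\|\cdot\|$. By Proposition~\ref{prop:pos}(b) its volume is at most $(C\log d)^n$. Hence, for $r=c/\log d$,
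\begin{align}\label{eq:small}
\prob(\qn{\sigma G-z}\le5r)\le e^{-n}\qquad\text{for all }z\in\real^n\text{ and }\sigma^2\ge1/2 .
\end{align}
The same holds with the two halves exchanged. In this section we set
\[
\beta=d^{-2},\quad K=\Big\lceil\frac2{\beta\delta}\Big\rceil,\quad m=\Big\lfloor\frac n{4\log K}\Big\rfloor,\quad N=K^m,\quad h=\frac{2\log d}m,\quad s=\Big\lceil10^6\log\frac2\beta\Big\rceil,
\]
and $\eps=C\sqrt{sh\log d}$. Since $h=O(L\log d/d)$, we have $sh\le1$, and $r/\eps$ is as large as the theorem requires. Define $\tau_j/(1-\tau_j)=e^{hj}/d$ for $0\le j\le m$, and $\tau_{m+1}=1$. Then $\tau_0\le h$ and $\Delta_j:=\tau_j-\tau_{j-1}\le h\tau_j$ for $1\le j\le m+1$.

Let $B,B'$ be independent standard Brownian motions in $\real^n$. Let $\lfloor\cdot\rceil$ denote coordinatewise rounding to a fine cubic lattice. Put
\[
x=(a,b)=(B(1),B'(1)),\qquad\alpha_j=B(1-\tau_j),\qquad v=\lfloor B'(1-\tau_0)\rceil .
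\]
Form a tuple $S$ of length $N$ by placing $v$ at a uniform position $\iota$ and independent copies of $v$ elsewhere. Divide $[N]$ into consecutive intervals of length $K^{m+1-j}$, and let $I_j$ be the one containing $\iota$. The \emph{nodes} are the values of
\[
\nu_0=\lfloor\alpha_0\rceil,\qquad\nu_j=(\lfloor\alpha_j\rceil,S,I_j)\quad(1\le j\le m),\qquad\nu_{m+1}=v .
\]
Exchanging $B$ and $B'$ gives mirror nodes $\nu'_j$, with $\nu_0'=\nu_{m+1}$ and $\nu'_{m+1}=\nu_0$. We obtain a cycle of $2m+2$ countable layers, which we regard as disjoint. Every definition below also applies to the mirror half.

For $1\le j\le m+1$, let $w_1,\dots,w_s$ be the increments of $B$ over the $s$ consecutive intervals of length $\Delta_j$ that follow time $1-\tau_j$. They end by time $1$, and $w_1=\alpha_{j-1}-\alpha_j$. With fresh copies $\tilde w_i$, let
\[
y_j=\Big(a-\sum_iw_i+\sum_i\tilde w_i,\ v\Big).
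\]

We take the lattice so fine that two conditions hold. First, rounding moves points by at most $\min(r,\eps)/10$. Second, as $\alpha_j$ varies within a lattice cell, the laws of $\alpha_{j-1}$ given $\alpha_j$, and given $(\alpha_j,a)$, vary by at most $10^{-3}$ in total variation. This is possible because these laws are Gaussian, with fixed nonsingular covariances and means affine in $\alpha_j$.

Let $\pi$ be rounding followed by coordinatewise clipping to a large box. We take the box so large that it contains $x$, all $y_j$ and all entries of $S$, except with probability $e^{-n}$. Call $S$ \emph{admissible} if it is spread and lies in the box. By \eqref{eq:small} and Proposition~\ref{prop:pos}(c),
\begin{align}\label{eq:rare}
\prob(S\text{ is not admissible})\le2e^{-n/2},\qquad\prob(\|\pi x-\pi y_j\|>\eps)\le\beta^2/2000 .
\end{align}

\subsection{Equalization and Threshold Dynamics}

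The range of $\pi$ is finite. Triangulate the simplex of distributions on it with mesh at most $\delta/2$ in total variation. For a distribution $P$, let $\hat P$ be a random vertex chosen according to the barycentric coordinates of $P$. The law of $\hat P$ is continuous in $P$, which is what allows us to handle a discontinuous $\phi$.

An \emph{assignment} gives a distribution $P_\nu$ to each node $\nu$. Draw the $\hat P_\nu$ independently of each other and of everything else, and define
\[
F_j(x,\nu)=\prob\Big(S\text{ is admissible and }\phi_{\hat P_{\nu_{j-1}}}(\pi x)\ge\phi_{\hat P_{\nu_j}}(\pi x)\ \Big|\ x,\ \nu_j=\nu\Big).
\]

\begin{lemma}[Equalization]\label{lem:equal}
If $\phi$ has the $(\eps,r,\delta,1/100)$-guarantee, then some assignment satisfies $\prob(F_j(x,\nu_j)\ge1/20)\le101\beta$ for all $1\le j\le m+1$, in both halves of the cycle.
\end{lemma}

Lemma~\ref{lem:equal} is proved in Appendix~\ref{app:norm}. It still allows a constant failure probability in each of the $m$ layers. The next lemma shows that these failures do not accumulate. Its proof is the energy argument of Esedo\u{g}lu and Otto \cite{EO} for threshold dynamics.

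\begin{lemma}\label{lem:mbo}
Let $T$ be a self-adjoint, positive semidefinite Markov operator on a probability space. Let $f_j,e_j$ be indicator functions with $f_j\le\max(\1\{Tf_{j-1}>3/4\},e_j)$ for $1\le j\le m$. Then $\E f_m\le3\E f_0+3\sum_j\E e_j$.
\end{lemma}
\begin{proof}
Since $T$ is monotone, we may assume equality in the recursion. The functional $J(f)=\frac32\E f-\langle f,Tf\rangle$ is concave, and $\frac12\E f\le J(f)\le\frac32\E f$ for indicators. For $f^+=\1\{Tf>3/4\}$, concavity gives
\[
J(f^+)\le J(f)+\langle\tfrac32-2Tf,\ f^+-f\rangle\le J(f).
\]
Also $J(\max(f^+,e))\le J(f^+)+\frac32\E e$. Hence $J(f_m)\le J(f_0)+\frac32\sum_j\E e_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Suppose that the guarantee holds, and take the assignment of Lemma~\ref{lem:equal}. Let $\med(\nu,x)$ be the least median of $\phi_{\hat P_\nu}(\pi x)$. If one of two independent variables has a median at least that of the other, it is at least as large with probability at least $1/4$. Therefore $F_j(x,\nu)<1/20$ implies
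\begin{align}\label{eq:med}
\prob\big(S\text{ is admissible and }\med(\nu_{j-1},x)\ge\med(\nu,x)\ \big|\ x,\ \nu_j=\nu\big)<1/5 .
\end{align}
Let $t(x)$ be the least value with $\prob(\med(\nu_0,x)\le t(x)\mid x)\ge1/10$. Define $t'(x)$ in the same way from $\nu_{m+1}$.

Condition on $(x,S,\iota)$ with $S$ admissible. By the covariance formula for the Brownian bridge, the vectors
\[
Z_j=\frac{\alpha_j-(1-\tau_j)a}{\sqrt{\tau_j(1-\tau_j)}},\qquad0\le j\le m,
\]
are standard Gaussian, and consecutive ones have correlation $e^{-h/2}$. So $\E[f(Z_{j-1})\mid Z_j]=Tf(Z_j)$ for a single Ornstein--Uhlenbeck operator $T$, which is self-adjoint and positive semidefinite. View
\[
f_j=\1\{\med(\nu_j,x)<t(x)\},\qquad e_j=\1\{F_j(x,\nu_j)\ge1/20\}
\]
as functions of $Z_j$. If $f_j=1$ and $e_j=0$, then \eqref{eq:med} and the choice of lattice give $Tf_{j-1}>4/5-10^{-3}>3/4$. Since $\E f_0\le1/10$, Lemma~\ref{lem:mbo} shows that $\E f_m\le0.6$ whenever $\sum_{j\le m}\E e_j\le1/10$.

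By Lemma~\ref{lem:equal}, \eqref{eq:rare} and Markov's inequality, this condition and the admissibility of $S$ hold except with probability $O(m\beta)=O(1/d)$ over $(x,S,\iota)$. Applying Markov's inequality again, except with probability $O(1/d)$ over $(x,v)$ we have
\[
\prob\big(S\text{ is admissible and }\med(\nu_m,x)\ge t(x)\ \big|\ x,v\big)\ge0.9\cdot0.4>1/5 ,
\]
and also $F_{m+1}(x,v)<1/20$. For such $(x,v)$, \eqref{eq:med} forces $\med(\nu_{m+1},x)>t(x)$. Consequently
\[
\prob(t'(x)\le t(x))\le10\,\prob(\med(\nu_{m+1},x)\le t(x))=O(1/d).
\]
The mirror half gives $\prob(t(x)\le t'(x))=O(1/d)$. For large $d$ this is a contradiction.
\end{proof}

\section{A Matching Upper Bound via Gaussian Smoothing}\label{sec:upper}

Let $Z=\sigma G$ have density $\gamma_\sigma$, and consider the generative rule
\[
\psi_p(x)=\E\log(p*\gamma_\sigma)(x+Z).
\]
Up to a term independent of $p$, this is minus a weighted integral of the error of the optimal denoiser over noise levels above $\sigma$ \cite{Kong}. It is thus the score of an ideal diffusion classifier. Noise-averaged log-likelihoods are also used in \cite{Chen2}.

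We now allow a finite label set $\mathcal Y$, arbitrary class distributions $p_y$ and priors $\omega_y>0$. The adversarial risk is the probability that some perturbation within the budget is misclassified, and $R_r^*$ is its infimum over Borel classifiers.

\begin{theorem}\label{thm:upper}
Suppose that $\|z\|\le\eps$ implies $|z|\le\eps_2$. Let $\beta\in(0,1]$ satisfy $\beta\ge R_r^*+\prob(\|Z\|>r)$. Then the classifier that maximizes $\log\omega_y+\psi_{p_y}(x)$ has adversarial risk at budget $\eps$ at most
\[
5e^{\eps_2^2/\sigma^2}\,\beta\,\big(2+\log(|\mathcal Y|/\beta)\big)^2 .
\]
\end{theorem}
\begin{proof}
Let $(X,Y)$ be a labeled data point, $\rho_y(z)=\prob(Y=y\mid X+Z=z)$ and $h_y=-\log\rho_y\ge0$. The classifier minimizes $\E h_y(x+Z)$ over $y$. For $y'\ne y$ we have $h_y+h_{y'}\ge2\log2$. So if a perturbation $x'$ of $x$ is not labeled $y$, the Cauchy--Schwarz inequality gives
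\[
(\log2)^2\le\big(\E h_y(x'+Z)\big)^2\le e^{|x-x'|^2/\sigma^2}\,\E h_y(x+Z)^2 .
\]
The risk is therefore at most $e^{\eps_2^2/\sigma^2}\E\xi^2/(\log2)^2$, where $\xi=h_Y(X+Z)$.

The Bayes error for predicting $Y$ from $X+Z$ is at most $\beta$. Hence $\E(1-e^{-\xi})=\E(1-\sum_y\rho_y^2)\le2\beta$, and $\prob(\xi>u)\le2\beta(1+u)/u$. Also $\prob(\xi>u)=\E\sum_y\rho_y\1\{\rho_y<e^{-u}\}\le|\mathcal Y|e^{-u}$. Integrate $2u\,\prob(\xi>u)$, using the first bound below $u_0=\log(|\mathcal Y|/\beta)$ and the second above it. This gives $\E\xi^2\le\beta(2u_0^2+6u_0+2)\le2\beta(2+u_0)^2$. Finally, $2/(\log2)^2<5$.
\end{proof}

\begin{corollary}[The price of generative classification]\label{cor:sharp}
There are universal $c,C>0$ such that the following holds for $d\ge C$ and $e^{-cd}\le\delta\le1/d$. In the Euclidean norm:
\begin{enumerate}
\item[(a)] If $r\ge5\eps\sqrt{d/L}$, then $\psi$ has the $(\eps,r,\delta,\sqrt\delta)$-guarantee for a suitable $\sigma$.
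\item[(b)] If $r\le c\eps\sqrt{d/L}$, then no generative rule has the $(\eps,r,\delta,0.49)$-guarantee.
\end{enumerate}
In the $\ell_p$ norm with $2\le p\le\infty$, the conclusion of (a) holds for $r\ge5\eps\sqrt d$.
\end{corollary}
\begin{proof}
Part (b) is Theorem~\ref{thm:euclid} with $\eta=1/500$, after a dilation. For the rest, take $\eps_2=d^{1/2-1/p}\eps$ and $\sigma=2\eps_2/\sqrt L$. Each of the bounds $|Z|\le\sigma(\sqrt d+\sqrt{2L})$ and $\|Z\|_p\le\sigma d^{1/p}\sqrt{6L}$ fails with probability at most $\delta$. So Theorem~\ref{thm:upper} applies with $\beta=2\delta$, and the risk is at most $10\delta^{3/4}(2+L)^2<\sqrt\delta$.
\end{proof}

\section{Discussion}\label{sec:disc}

Optimal robust classification is a comparison of likelihoods, but the likelihoods cannot be chosen one class at a time. For Euclidean perturbations, doing so costs a factor $\Theta(\sqrt{d/\log(1/\delta)})$ in the budget. Above this threshold a diffusion classifier has vanishing risk, and below it every generative classifier can be driven to chance level. No better generative model can therefore improve the worst-case budget by more than a constant factor.

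These are worst-case statements. The classes in our examples have exponentially many atoms, and generative classifiers may do much better on structured data. The lower bounds also do not cover methods that use both classes when scoring one of them, or that share fresh randomness between the scores at test time. Whether shared randomness helps is open. So are the factor $\sqrt{\log d}$ between our bounds when $\delta$ is a small constant, and the correct power of $d$ in $\ell_p$ for $p<2$.

\appendix

\section{Proofs from Section~\ref{sec:euclid}}\label{app:euclid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
(a) If $|b-z|\le\sqrt n/25$, then $\|b-z\|_1\le n/25$. For a single coordinate, comparing a sum with an integral gives $\E e^{-25|b_i-z_i|}\le1/q+2/25<e^{-2}$. By Markov's inequality the probability is at most $e^ne^{-2n}$.

(b) Let $\Phi$ be the Gaussian distribution function, and apply $\chi(z)=\lceil q\Phi(z)\rceil/q$ to each coordinate. This map pushes the Gaussian measure to $\mu$, and $|\chi(z)-\chi(z')|\le|z-z'|/\sqrt2+1$ on $\real^s$. Compose the density of $(b_1,\dots,b_M)$ with $\chi$. The resulting law on $\real^{sM}$ has relative entropy at most $\ell M$ with respect to the Gaussian measure. Apply Proposition~\ref{prop:tal}, push the coupling forward by $\chi$, and average it over permutations of $[M]$. The last assertion is the case $M=1$ with $b_1$ uniform on $F$.
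\end{proof}

In each part of Lemma~\ref{lem:steps} we assume that the claim fails and find a pair with
\begin{align}\label{eq:bad}
R_r^*(Q,P)\le\delta\qquad\text{and}\qquad P(W^{\oplus\eps})\ge1-10\eta ,
\end{align}
which contradicts the guarantee.

\begin{proof}[Proof of Lemma~\ref{lem:steps}(a)]
Fix $a$ such that $D=\{b:(a,b)\notin A_0\}$ has $\mu(D)>\beta\ge e^{-\ell}$. By Lemma~\ref{lem:grid}(b), couple $b$ uniform on $D$ with $v\sim\mu$ so that $\E|b-v|\le\sqrt\ell+1$. Take $N_0$ independent copies $(b_i,v_i)$. Let $S=(v_i)$, $P=P_0(a,S)$ and $Q=\mathsf V(a)$. Since $N_0e^{-n}\le\delta$, Lemmas~\ref{lem:sep} and \ref{lem:grid}(a) give $R^*_r(Q,P)\le\delta$.

By Lemma~\ref{lem:max}, $v_1$ serves $x_1=(a,b_1)$ with probability at most $\eta$. So $S$ leads at $x_1$ with probability at most $2\eta$. As $S$ is spread with probability at least $1-\eta$, we get $\prob(x_1\in W)\ge1-3\eta$. Moreover $\prob(|b_1-v_1|>\eps)\le\eta$. By symmetry among the indices, $\E P(W^{\oplus\eps})\ge1-4\eta$. Some outcome thus satisfies \eqref{eq:bad}.
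\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}(b)]
Fix $a_{>j}$ such that the fiber $D$ of $A_j\setminus A_{j+1}$ over $a_{>j}$ has relative measure $\mu(D)>\beta$. Write the points over $a_{>j}$ as $x=(\theta,w,b)$, where $\theta=a_{<j}$ and $w=a_j$. Either may be empty. The permutations of level $j$ depend on $w$ but not on $\theta$. For $x\in D$, let $\lambda(x)$ be the first index such that $\sigma_{\lambda(x)}(b)$ serves $x$ at level $j$. Write $N=N_j$ and $N'=N_{j+1}=N/K$.

\emph{Step 1: the class $Q$.} Draw independent uniform points $x_i=(\theta_i,w_i,b_i)$ and indices $\lambda_i\in[\Lambda]$, for $i\in[N]$. Let $u_i=\sigma_{\lambda_i}(b_i)$, using the permutations attached to $w_i$. The $u_i$ are independent and uniform. Let $U=(u_i)$ and $Q=P_j(a_{>j},U)$. Define
\begin{align*}
\mathcal I&=\{i:x_i\in D,\ \lambda(x_i)=\lambda_i\},\\
F_i&=\{\theta:\ x=(\theta,w_i,b_i)\in D,\ \lambda(x)=\lambda_i,\ U\text{ leads at }x\}.
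\end{align*}
The sets $F_i$ and the class $Q$ are determined by $\mathcal G=(w_i,b_i,\lambda_i)_{i\le N}$. Call $i$ \emph{good} if $\theta_i\in F_i$ and $\mu(F_i)\ge\kappa$. Good indices lie in $\mathcal I$. Let $Z$ be their number.

Put $p=\prob(i\in\mathcal I)=\mu(D)/\Lambda$, so that $\kappa\le\eta p/4$. If $i\in\mathcal I$, then $u_i$ serves $x_i$. Hence $\prob(\theta_i\in F_i)\ge\eta p$. Also $\prob(\theta_i\in F_i,\ \mu(F_i)<\kappa)\le\kappa$, because $\theta_i$ is independent of $\mathcal G$. It follows that
\[
\E\big[Z-\eta|\mathcal I|/2\big]\ge\eta pN/4\ge\kappa N .
\]
Condition on a value of $\mathcal I$ for which the conditional expectation is at least $\kappa N$. Then $|\mathcal I|\ge\kappa N$, and the $x_i$ with $i\in\mathcal I$ are independent and uniform on $D$. Since $Z\le|\mathcal I|$, the event $Z\ge\eta|\mathcal I|/4$ has probability at least $\eta/4$. Condition on this event too. Now $Z>0$, so $U$ is spread.

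\emph{Step 2: the class $P$.} Let $M=\Gamma N'$. The choice of $K$ gives $M\le\eta|\mathcal I|/8$. Select an ordered list of $M$ distinct good indices uniformly at random, and rename them $1,\dots,M$. Given all the data, each of the at most $|\mathcal I|^M$ lists is selected with probability at most $(8/(\eta|\mathcal I|))^M$. So the law of $(x_1,\dots,x_M)$ is exchangeable, and it is bounded by
\begin{align}\label{eq:dens}
\frac4\eta\Big(\frac8{\eta\beta}\Big)^M\mu\le e^{\ell M}\mu .
\end{align}
By the same count, the law of $x_1$ is bounded by $e^\ell\mu$. Using fresh randomness, draw $(v_1,\dots,v_M)$ given $(b_1,\dots,b_M)$ from the coupling of Lemma~\ref{lem:grid}(b). The joint law of $Q$ and the pairs $(x_i,v_i)$ is invariant under permutations of $[M]$. Let $S=(v_1,\dots,v_{N'})$ and $P=P_{j+1}(a_{>j+1},S)$. At most $N'\le\delta N$ entries of $U$ are within $2r$ of $S$. Thus $R_r^*(Q,P)\le\delta$ for every outcome.

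\emph{Step 3: $v_1$ rarely serves $x_1$ at level $j+1$.} Let $\xi_i=(\theta_i,w_i)$, which takes values in a set $\Xi$. By \eqref{eq:dens},
\[
H(\xi_1,\dots,\xi_M\mid b_1,\dots,b_M)\ge M(\log|\Xi|-\ell).
\]
Conditioning also on the $v_i$ does not change the left side. Subadditivity and exchangeability then give $H(\xi_1\mid b_1,v_1)\ge\log|\Xi|-\ell$. So the law of $(\xi_1,b_1,v_1)$ has relative entropy at most $\ell$ with respect to the law in which $\xi_1$ is replaced by an independent uniform point. Under the latter law, by Lemma~\ref{lem:max} at level $j+1$, the event that $x_1\notin A_{j+1}$ and $v_1$ serves $x_1$ has probability at most $e^{-(\ell+1)/\eta}$. By \eqref{eq:fano}, its true probability is at most $\eta$. Since $x_1\notin A_{j+1}$ always holds, $\E g_{j+1}(v_1,x_1)\le2\eta$.

\emph{Step 4: $P$ usually loses at $x_1$.} The points $v_2,\dots,v_M$ contain $\Gamma$ disjoint groups of size $N'-1$. These groups are independent of each other and of $v_1$. Given $v_1$, their mutual informations with $x_1$ are equal, and they sum to at most $H(x_1)\le d\log q$. Hence
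\[
I\big((x_1,v_1);(v_2,\dots,v_{N'})\big)\le\eta^2 .
\]
By Pinsker's inequality, $S$ leads at $x_1$ with probability at most $\E g_{j+1}(v_1,x_1)+\eta\le3\eta$. It is spread with probability at least $1-\eta$, and $U$ always leads at $x_1$. So with probability at least $1-4\eta$ we have $\phi_P(x_1)\le t(x_1)<\phi_Q(x_1)$, and then $x_1\in W$.

\emph{Step 5: most of $P$ is close to $W$.} Condition on $\mathcal G$, the set of good indices, the selected list and the $v_i$. This determines $P$, $Q$ and $F=\{\theta:(\theta,w_1,b_1)\in W\}$. All our conditioning constrains $\theta_1$ only through the event $\theta_1\in F_1$, so $\theta_1$ is now uniform on $F_1$. By Step 4 and Markov's inequality, $\mu(F)\ge\mu(F_1)/2\ge\kappa/2$ with probability at least $1-8\eta$.

Let $y$ have fresh uniform blocks $a_1,\dots,a_{j+1}$, the fixed blocks $a_{>j+1}$, and second half $v_1$. Write $\theta'$ for its blocks before the $j$-th. Some point of $W$ is within
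\[
\dist(\theta',F)+\sqrt{2k}+|v_1-b_1|
\]
of $y$ whenever $F$ is nonempty. By Lemma~\ref{lem:grid}(b) and two applications of Markov's inequality, $\prob(y\in W^{\oplus\eps})\ge1-10\eta$. By exchangeability, this probability equals $\E P(W^{\oplus\eps})$. Some outcome thus satisfies \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}(c)]
Draw $x$, $\lambda\in[\Lambda]$ and $v_2,\dots,v_K$ independently and uniformly. Let $S=(\sigma_\lambda(b),v_2,\dots,v_K)$, which does not depend on $a_{<m}$. With probability more than $\beta\eta/\Lambda\ge\kappa$, the tuple $S$ leads at $x$ at level $m$ and $\phi_{\mathsf H(b)}(x)\le t(x)$. Fix all variables except $a_{<m}$ so that the set $F$ of values of $a_{<m}$ for which this happens has $\mu(F)\ge\kappa$.

Let $P=\mathsf H(b)$ and $Q=P_m(S)$. Since $S$ is spread and $1/K\le\delta$, Lemma~\ref{lem:sep} gives $R_r^*(Q,P)\le\delta$. The set $W$ contains $F\times\{(a_m,b)\}$. A point of $P$ whose first $m-1$ blocks are $\theta'$ is within $\dist(\theta',F)+\sqrt k$ of this set. By Lemma~\ref{lem:grid}(b) and Markov's inequality, $P(W^{\oplus\eps})\ge1-\eta$.
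\end{proof}

\section{Proofs from Section~\ref{sec:norm}}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:equal}]
\emph{Step 1: the fixed point.} Given an assignment and a node $\nu$ of layer $j\in[m+1]$, define the weight
\[
u_\nu(x)=\beta+\min\big(1,(40F_j(x,\nu)-1)_+\big).
\]
Let $\tilde\prob_\nu$ be the law $\prob(\cdot\mid\nu_j=\nu)$ reweighted by $u_\nu(x)$ and normalized. Its density is at most $2/\beta$. Let $P'_\nu$ be the law of $\pi y_j$ under $\tilde\prob_\nu$. Together with the mirror half, this defines a new distribution at every node. By dominated convergence, $(P_\nu)\mapsto(P'_\nu)$ is a continuous self-map of a countable product of finite-dimensional simplices. It has a fixed point by the Schauder--Tychonoff theorem. We use this assignment.

\emph{Step 2: consecutive classes are separable.} Suppose that $S$ is admissible, and let $Q=P_{\nu_{j-1}}$ and $P=P_{\nu_j}$. The $b$-marginal of $P$ is carried by the entries of $S$ indexed by $I_j$.

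If $j\ge2$, the $b$-marginal of $Q$ is at most $2/\beta$ times the uniform law on the entries indexed by $I_{j-1}$. So it gives mass at most $2/(\beta K)\le\delta$ to the $2r$-neighborhood of the entries indexed by $I_j$. If $j=1$, then $Q$ belongs to the last layer of the mirror half. Its $b$-marginal is at most $2/\beta$ times the law of $\pi G$, and by \eqref{eq:small} the corresponding mass is at most $(2/\beta)(N+1)e^{-n}\le\delta$.

In both cases Lemma~\ref{lem:sep} gives $R_r^*(Q,P)\le\delta/2$. By the choice of mesh, $R_r^*(\hat Q,\hat P)\le\delta$ for every outcome of the rounding.

\emph{Step 3: $y_j$ is nearly independent of $\nu_{j-1}$.} Fix $\nu$, and let $\zeta=(\alpha_j,\ a-\sum_iw_i,\ b,\ v,\ \tilde w_1,\dots,\tilde w_s)$. This determines $y_j$. Given $\nu_j=\nu$, the $w_i$ are independent $N(0,\Delta_j\mathrm{Id})$ vectors, independent of $\zeta$. The weight $u_\nu(x)$ depends only on $\zeta$ and $\sum_iw_i$, so under $\tilde\prob_\nu$ the $w_i$ remain exchangeable given $\zeta$. The reweighting has relative entropy at most $\log(2/\beta)$. By the chain rule and superadditivity, the conditional law of $w_1$ given $\zeta$ has average relative entropy at most $\log(2/\beta)/s\le10^{-6}$ with respect to $N(0,\Delta_j\mathrm{Id})$.

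We may therefore replace $w_1$ by an independent Gaussian vector in $\alpha_{j-1}=\alpha_j+w_1$, at a cost of $10^{-3}$ in total variation. Replacing $\alpha_j$ by $\lfloor\alpha_j\rceil$ costs another $10^{-3}$. If $j\le m$, any other components of $\nu_{j-1}$ are determined by $\nu$. If $j=m+1$, they are independent of $(\zeta,w_1)$ under $\tilde\prob_\nu$. So under $\tilde\prob_\nu$, the law of $(\pi y_j,\nu_{j-1})$ is within $0.002$ of the product of $P_\nu$ and a law on the possible predecessors of $\nu$.

\emph{Step 4: conclusion.} By \eqref{eq:rare}, the nodes of layer $j$ with $\prob(\|\pi x-\pi y_j\|>\eps\mid\nu_j=\nu)>\beta/2000$ have total probability at most $\beta$. Let $\nu$ be any other node, and suppose that $\prob(F_j(x,\nu)\ge1/20\mid\nu_j=\nu)>100\beta$. Then $\tilde\prob_\nu(F_j(x,\nu)>1/40)\ge100/101$. So the event in the definition of $F_j$ has $\tilde\prob_\nu$-probability at least $0.0247$. Also $\tilde\prob_\nu(\|\pi x-\pi y_j\|>\eps)\le0.001$.

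Hence, with probability at least $0.0237$, the tuple $S$ is admissible and $\pi y_j\in W^{\oplus\eps}$, where $W$ belongs to the pair $(\hat P_{\nu_{j-1}},\hat P_\nu)$. This event depends only on $\pi y_j$, on $\nu_{j-1}$ and on the roundings. By Step 3, there are a predecessor with admissible $S$ and an outcome of the roundings for which $P_\nu(W^{\oplus\eps})\ge0.0217$. Then $\hat P_\nu(W^{\oplus\eps})\ge0.0217-\delta/2>1/50$. In view of Step 2, this contradicts the guarantee. Thus $\prob(F_j(x,\nu_j)\ge1/20)\le101\beta$, and the same argument applies to the mirror half.
\end{proof}

\end{document}
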